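# A Short Proof of Chan's Convergence Theorem for Coupled Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan's approximate Newton method solves $G(u,t)=0$, $N(u,t)=0$ with the help of an iteration $u\leftarrow S(u,t)$ for the first equation. His main theorem characterizes local convergence by $\rho(PS_u)<1$, for an explicit matrix $P$. We give a short, self-contained proof which needs neither the block Jacobian of the method nor any theorem on nonlinear iterations. We assume that $S$ and $N$ are $C^1$ and, as Chan does, that $S_t$ is exact and that the small linear system in the method is nonsingular at the solution. Convergence is understood to be linear; without a rate, the equivalence is false when $\rho(PS_u)=1$. As an application, we show that $\|S_u\|_2<1$ suffices in pseudo-arclength continuation with sufficiently small steps.

**Keywords:** Approximate Newton method, coupled systems, local convergence, spectral radius, continuation.

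## 1. Introduction

We consider a pair of equations

$$G(u,t)=0,\qquad N(u,t)=0$$

in the unknown $z=(u,t)\in R^n\times R^m$, with $G$ taking values in $R^n$ and $N$ in $R^m$. Let $z^*=(u^*,t^*)$ be a solution. Suppose that an iteration $u\leftarrow S(u,t)$ is available for the first equation alone. Chan [2] inserted $S$ into Keller's block elimination form of Newton's method [4] and obtained a solver for the pair, called Algorithm ANM. His main result [2, Theorem 3.1] is that it converges locally if and only if $\rho(PS_u)<1$. Here $\rho$ is the spectral radius, the subscripts $u$ and $t$ indicate derivatives, and $P$ is defined in (1) below.

The proof in [2] has two stages. The first finds the four blocks of the Jacobian of one step. This is done by differentiating the solution of a linear system whose coefficients already contain first derivatives of $S$ and $N$, a calculation left to the reader. The second stage quotes the spectral radius criterion for nonlinear iterations, that is, Ostrowski's theorem [7], [6, §10.1] together with a converse. The shortest alternative we know also relies on quoted results. One writes the step as $z-M(z)^{-1}H(z)$ with $H=(u-S,N)$, takes its derivative from Ortega and Rheinboldt [6, §10.2], inverts the block matrix $M$, and proceeds to the same second stage. Related coupling schemes appear in [1, 5, 9]; our comparison does not extend to the analyses of those schemes.

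The proof given here starts from a cancellation. When the residual in the method's linear system is expanded, *the coefficient of the error in $t$ is the matrix of that same system*. Solving the system therefore removes this error to first order, and leaves a recurrence in $u$ alone. Both directions of the theorem can be read off from that recurrence. No block matrix is formed, no second derivative occurs, and no special norm is constructed. Beyond calculus, we use only the fact that the powers of a matrix tend to zero when its spectral radius is less than one [3, Theorem 5.6.12].

Two of our devices are standard. A coefficient that multiplies a vanishing residual need only be continuous, as in [6, §10.2]. Also, a fixed number of steps can be treated as one, as is usual in stability theory.

Section 2 recalls the algorithm and the assumptions. Section 3 opens with the whole proof, which consists of Lemma 3.1 and Theorem 3.1. It then discusses the meaning of convergence and derives Chan's sufficient conditions. Section 4 gives an application to continuation, and Section 5 closes with a remark on finite differences.

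## 2. Algorithm

Chan proves his theorem after setting to zero the finite difference error in $S_t$. We state the method in that form.

**Algorithm ANM** [2]. From $z_i=z=(u,t)$, obtain $z_{i+1}=(u^+,t^+)$ as follows.

1. Set $w=S(z)-u$.
2. Set $v=-S_t(z)$.
3. Solve $\big(N_t(z)-N_u(z)v\big)\,d=-\big(N(z)+N_u(z)w\big)$.
4. Set $t^+=t+d$.
5. Set $u^+=u+w-vd$.

Derivatives written without an argument are evaluated at $z^*$. Norms are Euclidean unless otherwise stated.

**Assumption (A).** The maps $S$ and $N$ are $C^1$ near $z^*$, with $S(z^*)=u^*$ and $N(z^*)=0$, and the matrix $D=N_t+N_uS_t$ is nonsingular.

Since $D$ is the matrix of Step 3 at $z^*$, a step can be taken from every nearby point. Chan's matrix is

$$P=I-S_tD^{-1}N_u. \tag{1}$$

We say that the algorithm *converges linearly*, with factor $q\in(0,1)$, if there is a constant $c$ such that, for every $z_0$ sufficiently close to $z^*$, all iterates are defined and

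$$\|z_i-z^*\|\le c\,q^i\,\|z_0-z^*\|,\qquad i\ge0. \tag{2}$$

## 3. Convergence

Assume (A), and move the origin to $z^*$. Then $w=S_uu+S_tt-u+o(\|z\|)$ and $N(z)=N_uu+N_tt+o(\|z\|)$, so the residual in Step 3 is

$$N(z)+N_u(z)w=N_uS_uu+Dt+o(\|z\|).$$

The matrix in Step 3 tends to $D$ as $z\to0$. Hence $d=-t-D^{-1}N_uS_uu+o(\|z\|)$, and Steps 4 and 5 give

$$
\begin{aligned}
t^+&=-D^{-1}N_uS_uu+o(\|z\|),\\
u^+&=S_uu+S_t(t+d)+o(\|z\|)=PS_uu+o(\|z\|).
\end{aligned}
\tag{3}
$$

In particular $z_{i+1}=O(\|z_i\|)$. Any fixed number of steps can therefore be taken from a small enough $z_0$, and all their remainders are $o(\|z_0\|)$. Iterating (3), we have proved:

**Lemma 3.1.** *Assume (A) with $z^*=0$, and put $A=PS_u$ and $B=-D^{-1}N_uS_u$. For each fixed $k\ge1$, as $z_0\to0$,*

$$z_k=\big(A^ku_0,\;BA^{k-1}u_0\big)+o(\|z_0\|).$$

**Theorem 3.1** (Chan). *Under (A), Algorithm ANM converges linearly if and only if $\rho(PS_u)<1$. In that case $\rho(PS_u)$ is the infimum of the possible factors $q$.*

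*Proof.* Let $\rho(A)<q<1$. Since $(A/q)^k\to0$, we can fix $k$ so that the linear map in Lemma 3.1 has norm less than $q^k$. Then, for some $c$ and all $z_0$ in a small ball about $0$,

$$\|z_k\|\le q^k\|z_0\|,\qquad \|z_j\|\le c\,q^j\|z_0\|\quad(0\le j<k).$$

The point $z_k$ lies in the same ball, so these bounds can be applied repeatedly. They give $\|z_{lk+j}\|\le c\,q^{lk+j}\|z_0\|$ for all $l\ge0$, which is (2).

Conversely, suppose (2) holds. Fix $k\ge1$ and $x\in R^n$, and start from $z_0=(sx,0)$. Divide (2) by $s$ and let $s\downarrow0$. By Lemma 3.1, $\|A^kx\|\le c\,q^k\|x\|$. Thus $\rho(A)^k\le\|A^k\|\le c\,q^k$ for every $k$, and so $\rho(A)\le q<1$. ∎

This completes the proof of the main theorem.

The statement in [2] says "converges" without specifying a rate, but a rate is needed for the equivalence to be true. Take $n=m=1$, $G=u$, $N=t$ and $S=u\mp u^3$. Then $PS_u=1$, and the algorithm is $u^+=u\mp u^3$, $t^+=0$. It converges locally, though sublinearly, for the minus sign, and fails to converge for the plus sign.

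Suppose one asks only that iterates starting near $z^*$ stay near it and tend to it. The example shows that $PS_u$ cannot always decide this when $\rho(PS_u)=1$. In all other cases the criterion holds for this weaker notion too, by Theorem 3.1 and the following result. Its proof is the classical instability argument going back to Perron [8].

**Proposition 3.1.** *Under (A), if $\rho(PS_u)>1$, there is a ball about $z^*$ which the iterates leave for some starting points arbitrarily close to $z^*$.*

*Proof.* The map $T(u,t)=(Au,Bu)$ has spectral radius $r=\rho(A)>1$. Write $z=x+y$, where $x$ and $y$ lie in the real invariant subspaces $X$ and $Y$ belonging to the eigenvalues of modulus $r$ and of smaller modulus, respectively. Choose $\beta\in(1,r)$ above all the smaller moduli. The powers of $\beta(T|_X)^{-1}$ and of $\beta^{-1}T|_Y$ tend to zero, so for some $k$,

$$\|T^kx\|\ge2\beta^k\|x\|,\qquad \|T^ky\|\le\beta^k\|y\|.$$

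Put $V(z)=\|x\|-\|y\|$. If $V(z_0)>0$, then $\|z_0\|\le2\|x_0\|$. For such $z_0$ in a small ball, Lemma 3.1 gives

$$V(z_k)\ge\beta^kV(z_0)+\beta^k\|x_0\|-o(\|z_0\|)\ge\beta^kV(z_0).$$

Since $V$ is bounded on the ball, the iterates from a nonzero point of $X$ cannot remain in it. ∎

Theorems 3.2 and 3.3 of [2] follow from Theorem 3.1 as they do there.

**Corollary 3.1.** *Under (A), each of the following implies linear convergence:*

1. *$\|P\|\,\|S_u\|<1$ in some induced norm.*
2. *$S_u$ is normal and $\|P\|_2\,\rho(S_u)<1$.*
3. *$P$ and $S_u$ are both normal, or are simultaneously diagonalizable, and $\rho(P)\rho(S_u)<1$.*

*Proof.* We have $\rho(PS_u)\le\|P\|\,\|S_u\|$, and the 2-norm of a normal matrix is its spectral radius. In the simultaneously diagonalizable case, each eigenvalue of $PS_u$ is an eigenvalue of $P$ times one of $S_u$. ∎

Chan also proposes replacing $S$ by the map $\hat S$ which applies $S$ to $u$ a total of $k$ times at the same $t$. This changes $D$ and $P$ as well as $S_u$, so we check that the new $P$ stays bounded as $k$ grows.

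**Corollary 3.2.** *Let $G$, $N$ and $S$ be $C^1$ near the solution $z^*$, and let the Jacobian $J$ of $(G,N)$ be nonsingular at $z^*$. Suppose that $S(z^*)=u^*$, that $S(u,t)=u$ implies $G(u,t)=0$ near $z^*$, and that $\rho(S_u)<1$. Then Algorithm ANM with $\hat S$ converges linearly for all sufficiently large $k$.*

*Proof.* As $k\to\infty$,

$$\hat S_u=S_u^k\to0,\qquad \hat S_t=(I+S_u+\dots+S_u^{k-1})S_t\to a:=(I-S_u)^{-1}S_t.$$

By the implicit function theorem, the fixed points of $S$ near $z^*$ form a graph $u(t)$ with derivative $a$ at $t^*$. Hence $G_ua+G_t=0$, so $J$ maps $(a\tau,\tau)$ to $(0,(N_t+N_ua)\tau)$ for each $\tau\in R^m$. It follows that $N_t+N_ua$ is nonsingular. This matrix is the limit of $\hat D$. Thus (A) holds for large $k$, the matrices $\hat P$ are bounded, and $\hat P\hat S_u\to0$. ∎

## 4. Arclength Continuation

Now let $m=1$. Let $\bar z=(\bar u,\bar t)$ be a known solution of $G=0$, near which the zeros of $G$ are the fixed points of $S$. If $S$ is $C^1$ and $\|S_u(\bar z)\|_2<1$, these points form a $C^1$ curve $u(t)$. Its unit tangent $(\dot u,\dot t)$ at $\bar z$ has $\dot t\ne0$. Keller's condition [4] for the next point on the curve is

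$$N(u,t)=\dot u^T(u-\bar u)+\dot t\,(t-\bar t)-\delta s=0.$$

At $\bar z$, the derivative of $N$ along the curve with respect to $t$ is $1/\dot t\neq0$. For small $|\delta s|$ there is therefore a unique nearby solution $z^*$, and $z^*\to\bar z$ as $\delta s\to0$.

**Theorem 4.1.** *In this setting, with $S$ of class $C^1$ and $\|S_u(\bar z)\|_2<1$, Algorithm ANM converges linearly to $z^*$ for all sufficiently small $|\delta s|$.*

*Proof.* By continuity, it suffices to show that $D\ne0$ and $\rho(PS_u)<1$ when $\delta s=0$. Put $a=\dot u/\dot t$, so that $S_t=(I-S_u)a$. Since $a^T(I-S_u)a\ge0$, we have $D=\dot t\,(1+a^T(I-S_u)a)\ne0$. Multiplying out shows that $P^{-1}=I+(I-S_u)aa^T$.

If $\rho(PS_u)\ge1$, then $P^{-1}x=\mu S_ux$ for some complex $x\ne0$ and $|\mu|\le1$. With $s=a^Tx$, this reads

$$x+sa=S_u(\mu x+sa).$$

However,

$$\|\mu x+sa\|^2=|\mu|^2\|x\|^2+2|s|^2\operatorname{Re}\mu+|s|^2\|a\|^2\le\|x\|^2+2|s|^2+|s|^2\|a\|^2=\|x+sa\|^2.$$

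The right side is positive, so this contradicts $\|S_u\|_2<1$. ∎

The Euclidean norm conditions in [2, Theorem 4.1] require either $\|S_u\|_2<\frac12$ or a normality hypothesis. Theorem 4.1 needs neither.

The condition $\|S_u\|_\infty<\frac12$, also listed there, is not sufficient in general. Take $n=19$, $S(u,t)=\frac13(e_1^Tu)\mathbf 1+2te_1$ and $G=u-S$, where $\mathbf 1$ is the vector of ones and $e_1$ is the first unit vector. Then $\|S_u\|_\infty=\frac13$, $a=(3,1,\dots,1)^T$ and $P=I-\frac27e_1a^T$. For every $\delta s$, the rank one matrix $PS_u$ has the eigenvalue $\frac13e_1^TP\mathbf 1=-\frac53$.

## 5. Concluding Remarks

Under (A), Chan's criterion comes down to (3): to first order, a step discards the error in $t$ and multiplies the error in $u$ by $PS_u$.

The same cancellation covers the finite difference error which [2] sets to zero before stating the theorem. Let Step 2 use any continuous $v(z)$, with value $v=-S_t+\epsilon$ at $z^*$. Assume (A) with $D=N_t-N_uv$, and put $P=I+vD^{-1}N_u$. The residual in Step 3 is now $N_uy+Dt+o(\|z\|)$, where $y=S_uu+\epsilon t$. Hence

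$$(u^+,t^+)=(Py,\,-D^{-1}N_uy)+o(\|z\|),\qquad y^+=A_\epsilon y+o(\|z\|),$$

with $A_\epsilon=S_uP-\epsilon D^{-1}N_u$. If $\rho(A_\epsilon)<1$, the first half of the proof of Theorem 3.1 gives linear convergence. Conversely, (2) and scaling of $z_0$ give $A_\epsilon^ky\to0$ for all $y$ of the form $S_uu+\epsilon t$. These vectors include the range of $A_\epsilon$, so $A_\epsilon^k\to0$. Thus, with fixed difference intervals and $D$ nonsingular, the exact criterion for linear convergence is $\rho(A_\epsilon)<1$.
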